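# On the Exact Sampling Law of the Line of Fixed Points in Prior Adaptation, with Applications to Optimal Transport and Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the fixed points of the SUCPA calibration algorithm respond to its two sources of error, the class priors and the finite sample. We show that the second error is an instance of the first. For a randomized zero-temperature form of the algorithm with class counts $N_1,\dots,N_K$, the line of fixed points computed from the sample has exactly the law of the population line for Dirichlet$(N_1,\dots,N_K)$ priors, whatever the classifier and the data distribution. The underlying theorem holds for every tie-free assignment problem with independent, identically distributed rows, and extends the beta law of order statistics to optimal transport. A companion theorem gives the Laplace transform and the mean of the optimal value. We deduce two-sided finite-sample bounds for the original algorithm, exact multivariate tolerance regions, and a comparison of the biases caused by sampling either side of a transport problem with an arbitrary integrable cost. Parisi's formula follows in a few lines, as does the exact law of the minimum-product assignment.

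## 1. Introduction

Many algorithms adjust one additive bias per class until each class receives a prescribed share of a sample. The biases are called calibration parameters in machine learning, potentials in optimal transport and, up to sign, prices in economics. They are fitted on a sample and then used on the population, so it is important to know what the population receives. We answer this question exactly, for every sample size and every number of classes.

### 1.1. Distribution-free laws and random assignments

With two classes the bias is a threshold placed at an order statistic. Wilks [25] showed that the population mass beyond it has a beta law, for every continuous distribution. Tukey [23] obtained Dirichlet laws in higher dimension by making such cuts one after another, and Campi and Garatti [4] found a beta law for a class of random convex programs.

With three or more classes, the biases solve an assignment problem, and all the boundaries move together. The available results are limit theorems [3], rates under regularity assumptions [18], and uniform convergence bounds that deteriorate with the number of classes [12]. Exchangeability makes transport ranks distribution-free [9]. It also gives the *mean* mass of the cells considered below, which were used by Ndiaye [17] for conformal prediction. For one particular distribution, related random partitions appear in Dempster's model of multinomial sampling [5].

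For the optimal value, the best-known exact result is Parisi's formula for independent exponential entries. It was proved in [14, 16], after Aldous [1] had found its limit. For independent uniform entries, Mordant [15] studies the fluctuations of the value through a selected dual potential.

We allow any joint law within a row. Theorem 4.1 states that, in the absence of ties, the population masses of the fitted cells are exactly Dirichlet. Theorem 4.3 gives the Laplace transform of the optimal value and implies
$$
\mathbb E\,T\Big(\rho_N,\ \sum_k \tfrac{N_k}{N}\,\delta_{y_k}\Big)=\mathbb E\,T\Big(\rho,\ \sum_k D_k\,\delta_{y_k}\Big).
\tag{1}
$$
Here $T$ is the optimal transport cost for any integrable cost function, $\rho_N$ is the empirical measure of $N=\sum_kN_k$ draws from $\rho$, and $\mathbf D$ is Dirichlet$(N_1,\dots,N_K)$.

To our knowledge both theorems are new. The first proof combines the tropical Cramer rule [20] with a moment argument of the kind used in [4]. The second follows Vitale's treatment of random determinants by mixed volumes [24].

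### 1.2. SUCPA and its sensitivity to the priors

SUCPA [7] adds biases to the log-posteriors of a classifier until their average over an unlabelled sample matches given priors. Hansen, Vera, Estienne, Ferrer and Piantanida [10] proved that, for two classes, it converges to a unique line of fixed points, and conjectured the same in general. Their map is Sinkhorn's iteration in logarithmic coordinates, so these conjectures follow from classical results [22, 8].

They also asked how the fixed points vary with the counts, and whether convergence can explain the loss of performance under inaccurate priors. We take up this question. The response to the priors turns out to govern the sampling error as well: exactly for a randomized variant (Corollary 4.2), and up to a distribution-free term in the expected loss for SUCPA itself (Theorem 4.4).

Section 2 introduces the map and its zero-temperature limit, and Section 3 collects their general properties. The main results are stated and proved in Section 4. Section 5 contains applications, and Section 6 the conclusions.

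## 2. The SUCPA-map and its zero-temperature limit

Throughout, $K\ge2$ and $\mathbf n=(N_1,\dots,N_K)$ is a vector of positive integers with sum $N$. We put $N(A)=\sum_{k\in A}N_k$, and write $\Delta$ for the probability simplex, $\mathbf e_k$ for its vertices and $\mathbf 1=(1,\dots,1)$. The vector $\mathbf D$ has the Dirichlet law $\mathrm{Dir}(\mathbf n)$, which is determined by its moments
$$
\mathbb E\prod_kD_k^{r_k}=\frac{\prod_k N_k(N_k+1)\cdots(N_k+r_k-1)}{N(N+1)\cdots(N+\ell-1)},\qquad \ell=\sum_k r_k .
\tag{2}
$$

**Definition 2.1.** Let $X$ be a random input, and let $P(X)\in\Delta$, with positive entries, be the output of a classifier. For $\beta\in\mathbb R^K$ set
$$
S_k(\beta,x)=\frac{P_k(x)e^{\beta_k}}{\sum_jP_j(x)e^{\beta_j}},\qquad p(\beta)=\mathbb E\,S(\beta,X).
$$
The *population SUCPA-map* with positive priors $q\in\Delta$ is
$$
f_k(\beta)=\beta_k+\log q_k-\log p_k(\beta).
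\tag{3}
$$

The map of [10] is the case in which $X$ is uniform on a sample of $N$ inputs and $q=\mathbf n/N$.

**Definition 2.2.** A *score vector* is any random vector $s\in\mathbb R^K$. It is *tie-free* if $s_k-s_j$ has no atoms for $k\ne j$. The $k$-th *cell* of $\beta$ is
$$
\{s:\ s_k+\beta_k>s_j+\beta_j\ \text{ for all } j\neq k\},
$$
and $p_k(\beta)$ is its probability. When $\max_ks_k$ is integrable, we set
$$
F(\beta)=\mathbb E\max_k(s_k+\beta_k),\qquad W(q)=\inf_\beta\{F(\beta)-\langle q,\beta\rangle\}.
\tag{4}
$$

For integrable $s$, Kantorovich duality says that $W(q)$ is the largest value of $\mathbb E\,s_Y$ over all labels $Y$ with law $q$ coupled with $s$.

The two uses of $p$ agree through the Gumbel-max identity. Let $g_k=-\log\xi_k-\gamma$, where the $\xi_k$ are independent standard exponentials and $\gamma$ is Euler's constant. For fixed numbers $a_k$, the maximum of $a_k+g_k$ has mean $\log\sum_ke^{a_k}$, and it is attained at $k$ with probability proportional to $e^{a_k}$. Hence, with $g$ independent of $X$, the scores
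$$
s_k=\log P_k(X)+g_k
\tag{5}
$$
are tie-free, their cell probabilities are those of Definition 2.1, and $F(\beta)=\mathbb E\log\sum_kP_k(X)e^{\beta_k}$.

**Definition 2.3.** Let $s^{(1)},s^{(2)},\dots$ be independent copies of $s$. For a vector $\mathbf m$ of nonnegative integers with sum $M$, let
$$
V(\mathbf m)=\max_y\sum_{i=1}^Ms^{(i)}_{y_i},
$$
where $y$ ranges over the labellings that use each class $k$ exactly $m_k$ times. The *balanced bias* is
$$
\hat\beta_k=V(\mathbf n-\mathbf e_k),\qquad 1\le k\le K.
\tag{6}
$$

The balanced bias is a symmetric function of the first $N-1$ score vectors. Section 3.2 identifies it with the zero-temperature limit of the SUCPA fixed points. For $K=2$, the difference $\hat\beta_2-\hat\beta_1$ is the $N_1$-th largest of the numbers $s^{(i)}_1-s^{(i)}_2$, $i<N$.

## 3. General properties

### 3.1. Fixed points and their dependence on the priors

**Lemma 3.1.** *The fixed points of (3) are the minimizers of $F(\beta)-\langle q,\beta\rangle$, and they form one line $\mathcal S(q)$ with direction $\mathbf 1$. The Jacobian matrix on this line has real eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$.*

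*Proof.* We have $\nabla F=p$, so the fixed points are the critical points. The Hessian $H=\mathbb E[\operatorname{diag}S-SS^{\mathsf T}]$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. By bounded convergence, $F(t\beta)/t\to\max_k\beta_k$ as $t\to\infty$, and this limit exceeds $\langle q,\beta\rangle$ for nonconstant $\beta$. Thus there is exactly one minimizer modulo $\mathbf 1$. At that point the Jacobian is
$$
I-\operatorname{diag}(q)^{-1}H=\operatorname{diag}(q)^{-1}\,\mathbb E\,SS^{\mathsf T},
$$
which gives the claim on the eigenvalues. ∎

Write $S^q(x)=S(\beta,x)$ for $\beta\in\mathcal S(q)$. Fix a positive $\pi\in\Delta$, thought of as the true priors. We measure the effect of using $q$ instead by
$$
d(q,\pi)=\mathbb E\,\mathrm{TV}\big(S^q(X),S^\pi(X)\big),\qquad
\mathcal L(q)=\mathbb E\,\mathrm{KL}\big(S^q(X)\,\|\,S^\pi(X)\big),
$$
where TV is the total variation distance and KL the relative entropy. Part (i) of the next lemma is a form of the stability estimate of Bansil and Kitagawa [2].

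**Lemma 3.2.**

(i) *We have $d(q,\pi)\le(K-1)\,\mathrm{TV}(q,\pi)$, and the constant is optimal.*

(ii) *Let $\phi_j$ be eigenvectors of the Jacobian for the priors $\pi$, orthonormal in $L^2(\pi)$. As $q\to\pi$,*
$$
\mathcal L(q)=\frac12\sum_{j=2}^K\frac{\langle q-\pi,\phi_j\rangle^2}{1-\mu_j}+O(|q-\pi|^3).
$$

*Proof.* (i) Take $\beta\in\mathcal S(\pi)$ and $\beta'\in\mathcal S(q)$, and number the classes so that $\beta'_k-\beta_k$ is nondecreasing. Let $Y$ and $Y'$ be the indices of the cells of $\beta$ and $\beta'$ that contain the scores (5). Then $Y\le Y'$ almost surely. Given $X$, their laws are $S^\pi(X)$ and $S^q(X)$. Therefore
$$
d(q,\pi)\le\mathbb P(Y\ne Y')\le\sum_{k<K}\big[\mathbb P(Y\le k)-\mathbb P(Y'\le k)\big]\le(K-1)\,\mathrm{TV}(q,\pi).
$$
For optimality, let $X$ be uniform on $\{1,\dots,K-1\}$ and let $P(x)$ tend to $(\mathbf e_x+\mathbf e_{x+1})/2$. Take $\pi=p(0)$ and $q=p(\beta')$ with $\beta'_k=k$. In the limit, every input $x$ moves the same mass $\eta>0$ from class $x$ to class $x+1$. Thus $d=\eta$, while $\mathrm{TV}(q,\pi)=\eta/(K-1)$.

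(ii) Replacing $P$ by $S^\pi$ only translates the biases. After this replacement, for $\beta\in\mathcal S(q)$,
$$
\mathcal L(q)=\langle q,\beta\rangle-F(\beta)=-W(q).
\tag{7}
$$
So $\mathcal L$ is the Legendre transform of $F$. It is smooth near its minimum $\pi$, and its Hessian there is the inverse of $H$ on $\mathbf 1^\perp$. The formula follows from $H\phi_j=(1-\mu_j)\operatorname{diag}(\pi)\phi_j$. ∎

Thus an error in the priors is amplified, in each direction, by the relaxation time $1/(1-\mu_j)$ of the iteration.

### 3.2. The balanced bias

The next lemma is a form of the tropical Cramer rule [20], and (b) is a version of Postnikov's dragon marriage condition [19]. It holds for arbitrary points $s^{(1)},\dots,s^{(N-1)}$. Let $I_i(\beta)$ be the set of classes $k$ that maximize $s^{(i)}_k+\beta_k$.

**Lemma 3.3.** *The following conditions are equivalent.*

(a) *$\beta\in\hat\beta+\mathbb R\mathbf 1$.*

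(b) *$\#\{i<N: I_i(\beta)\subset A\}\le N(A)-1$ for every nonempty set $A$ of classes.*

(c) *$\beta$ minimizes $\ \Phi(\beta)=\sum_{i<N}\max_k(s^{(i)}_k+\beta_k)-\sum_k(N_k-\tfrac1K)\beta_k$.*

*Proof.* Assume (c), and lower the coordinates in $A$ by a small $t>0$. The function $\Phi$ changes by
$$
t\Big(N(A)-\frac{|A|}K-\#\{i:I_i(\beta)\subset A\}\Big).
$$
This is nonnegative, and (b) follows because the counts are integers.

Assume (b) and fix $k$. Give each class $j$ exactly $(\mathbf n-\mathbf e_k)_j$ places. Let $B$ be a nonempty set of points and $A=\bigcup_{i\in B}I_i(\beta)$. Then $|B|\le N(A)-1$, which is at most the number of places in $A$. By Hall's marriage theorem, some labelling with counts $\mathbf n-\mathbf e_k$ has $y_i\in I_i(\beta)$ for all $i$. It maximizes $\sum_i(s^{(i)}_{y_i}+\beta_{y_i})$ among all labellings, so
$$
V(\mathbf n-\mathbf e_k)+\langle\mathbf n,\beta\rangle-\beta_k=\sum_{i<N}\max_j(s^{(i)}_j+\beta_j).
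$$
Hence $\hat\beta_k-\beta_k$ does not depend on $k$, which is (a).

Finally, $\Phi$ is invariant under translation by multiples of $\mathbf 1$. It differs by a bounded amount from $\sum_k(N_k-\frac1K)(\max_j\beta_j-\beta_k)$, so it has a minimizer. This minimizer satisfies (a), and therefore (a) implies (c). ∎

Condition (c) shows that one linear program computes the line through $\hat\beta$. It also gives the relation with SUCPA. Run that algorithm on the $N-1$ points, with posteriors proportional to $e^{\alpha s^{(i)}_k}$ and counts $N_k-1/K$. Its fixed points, divided by $\alpha$, minimize the function obtained from $\Phi$ by replacing each maximum with $\alpha^{-1}\log\sum_ke^{\alpha(\cdot)}$. This function is within $N\log K/\alpha$ of $\Phi$. The rescaled line of fixed points therefore converges to $\hat\beta+\mathbb R\mathbf 1$ as the temperature $1/\alpha$ tends to zero.

**Lemma 3.4.** *If $s$ is tie-free then, almost surely, the $k$-th cell of $\hat\beta$ contains exactly $N_k-1$ of the first $N-1$ points, for every $k$.*

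*Proof.* Join point $i$ to the classes in $I_i(\hat\beta)$. A cycle in this bipartite graph gives a relation
$$
\sum_t\big(s^{(i_t)}_{k_t}-s^{(i_t)}_{k_{t+1}}\big)=0
$$
with distinct points $i_t$ and $k_t\ne k_{t+1}$, because the biases cancel around the cycle. The summands are independent and atomless, so each of these finitely many relations has probability zero.

The graph is thus almost surely a forest on $N-1+K$ vertices, and has at most $(N-1)+(K-1)$ edges. Hence at most $K-1$ points have a tie, and at least $N-K$ points lie in cells. By Lemma 3.3(b), cell $k$ contains at most $N_k-1$ points. These upper bounds add up to $N-K$, so they are all equalities. ∎

### 3.3. Assignments as mixed volumes

We use the following facts [21, Chapter 5]. For compact convex sets $C_t\subset\mathbb R^N$ and weights $w_t\ge0$,
$$
\operatorname{vol}\Big(\sum_tw_tC_t\Big)=\sum_{t_1,\dots,t_N}w_{t_1}\cdots w_{t_N}\,\mathrm{MV}(C_{t_1},\dots,C_{t_N}).
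\tag{8}
$$
The mixed volume MV is symmetric and continuous. In each argument it is monotone under inclusion and positively homogeneous. For segments $[0,v_i]$ it equals $|\det(v_1,\dots,v_N)|/N!$.

For $a\in[0,\infty)^N$, let $\Sigma(a)$ be the convex hull of $0,a_1\mathbf e_1,\dots,a_N\mathbf e_N$.

**Lemma 3.5.** *For $a^{(1)},\dots,a^{(N)}\in[0,\infty)^N$, with the maximum taken over permutations,*
$$
N!\,\mathrm{MV}\big(\Sigma(a^{(1)}),\dots,\Sigma(a^{(N)})\big)=\max_\sigma\prod_ia^{(i)}_{\sigma(i)}.
$$

*Proof.* By continuity we may assume that all entries are positive. The $i$-th simplex contains the segment $[0,a^{(i)}_{\sigma(i)}\mathbf e_{\sigma(i)}]$, which proves "$\ge$".

Linear programming duality for the assignment problem, applied to the logarithms of the entries, gives $u_i,v_k>0$ with $a^{(i)}_k\le u_iv_k$ and with $\prod_iu_i\prod_kv_k$ equal to the maximum. Then $\Sigma(a^{(i)})\subset u_i\Sigma(v)$. Since $\operatorname{vol}\Sigma(v)=\prod_kv_k/N!$, this proves "$\le$". ∎

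## 4. The case of a finite sample

### 4.1. Main results

#### 4.1.1. About the fixed points

**Theorem 4.1.** *For every tie-free score vector and every $\mathbf n$, the population masses of the cells of the balanced bias satisfy*
$$
\big(p_1(\hat\beta),\dots,p_K(\hat\beta)\big)\sim\mathrm{Dir}(N_1,\dots,N_K).
$$

No moment, density or independence assumption is made on the coordinates of $s$. The mass of a set $A$ of cells has law $\mathrm{Beta}(N(A),N-N(A))$, just as if a single threshold had been fitted.

**Corollary 4.2.** *Consider any classifier and input distribution as in Definition 2.1, with the scores (5). The random line $\hat\beta+\mathbb R\mathbf 1$ has the same law as $\mathcal S(\mathbf D)$. Moreover, for $0<\varepsilon\le1$,*
$$
\mathbb P\Big(\max_k\Big|\frac{p_k(\hat\beta)}{N_k/N}-1\Big|>\varepsilon\Big)\le2(K+1)\exp\Big(-\frac{\varepsilon^2\min_kN_k}{36}\Big),
\tag{9}
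$$
*and*
$$
\mathbb E\,d\big(p(\hat\beta),\pi\big)\le(K-1)\Big(\mathrm{TV}(\mathbf n/N,\pi)+\frac12\sqrt{\frac{K-1}{N+1}}\Big).
\tag{10}
$$

By (9), of the order of $\varepsilon^{-2}\log K$ unlabelled inputs per class are enough to realize all the priors on the population with relative error $\varepsilon$.

#### 4.1.2. About the optimal value

For $\lambda>0$ and $q\in\Delta$, define
$$
R_\lambda(q)=\inf_{\beta\in\mathbb R^K}\frac{\mathbb E\exp\big(\lambda\max_k(s_k+\beta_k)\big)}{\sum_kq_ke^{\lambda\beta_k}}.
$$
Like $W$, this function depends only on the law of one row.

**Theorem 4.3.** *Let $s$ be any score vector, with ties allowed.*

(i) *If $\lambda>0$ and every $e^{\lambda s_k}$ is integrable, then $\ \mathbb E\,e^{\lambda V(\mathbf n)}=\mathbb E\,R_\lambda(\mathbf D)^N$.*

(ii) *If $s$ is integrable, then $\ \mathbb E\,V(\mathbf n)=N\,\mathbb E\,W(\mathbf D)$.*

For a cost function $c$, identity (1) is part (ii) with $s_k=-c(X,y_k)$, since a transportation problem with integer margins has an integer optimal solution.

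#### 4.1.3. About the original algorithm

The fixed points of the unrandomized algorithm have no distribution-free law. For instance, a constant classifier gives no sampling error at all. Its expected loss is nevertheless governed by the same Dirichlet perturbation.

Let $\hat S_1,\dots,\hat S_N$ be the posteriors at the fixed points of SUCPA, run with counts $\mathbf n$ on independent copies $X_1,\dots,X_N$ of $X$. Put
$$
\hat{\mathcal L}=\frac1N\sum_{i=1}^N\mathrm{KL}\big(\hat S_i\,\|\,S^\pi(X_i)\big).
$$

**Theorem 4.4.** *Suppose that every $\log P_k(X)$ is integrable. For all counts $\mathbf n$, whether or not $\mathbf n/N=\pi$,*
$$
\mathbb E\,\mathcal L(\mathbf D)-\frac1N\log\binom{N+K-1}{K-1}\ \le\ \mathbb E\,\hat{\mathcal L}\ \le\ \mathbb E\,\mathcal L(\mathbf D).
\tag{11}
$$
*If the classifier is fixed and $N\to\infty$ with $\mathbf n=N\pi$, then*
$$
\mathbb E\,\mathcal L(\mathbf D)=\frac1{2N}\sum_{j=2}^K\frac1{1-\mu_j}+O(N^{-3/2}).
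\tag{12}
$$

The gap in (11) does not depend on the classifier. The two sides therefore agree to leading order whenever the loss is large compared with $K\log N/N$.

### 4.2. Proofs of the main results

*Proof of Theorem 4.1.* We compute the moments of $p(\hat\beta)$ by adding points to the sample.

Fix nonnegative integers $\mathbf r=(r_1,\dots,r_K)$ with sum $\ell\ge1$, and a list $j_1,\dots,j_\ell$ in which each class $k$ appears $r_k$ times. Say that a bias $\beta$ *fits* if the extra point $s^{(N-1+t)}$ lies in cell $j_t$ of $\beta$ for every $t\le\ell$. The extra points are independent of $\hat\beta$, so
$$
\mathbb P(\hat\beta\text{ fits})=\mathbb E\prod_kp_k(\hat\beta)^{r_k}.
\tag{13}
$$

Let $\hat\beta'$ be the balanced bias of all $N-1+\ell$ points for the counts $\mathbf n+\mathbf r$. If $\beta$ fits, then passing to the enlarged problem adds $\sum_{k\in A}r_k$ to both sides of condition (b) in Lemma 3.3. Such a $\beta$ therefore lies on the line through $\hat\beta$ if and only if it lies on the line through $\hat\beta'$. Cells are constant along these lines. Applying this observation to $\beta=\hat\beta$ and to $\beta=\hat\beta'$ gives
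$$
\hat\beta\text{ fits}\iff\hat\beta'\text{ fits}.
$$

Now consider the ordered $\ell$-tuples of distinct points of the enlarged sample. There are $N(N+1)\cdots(N+\ell-1)$ of them. By Lemma 3.4, cell $k$ of $\hat\beta'$ almost surely contains exactly $N_k+r_k-1$ points. So the number of tuples whose $t$-th member lies in cell $j_t$ for every $t$ is exactly
$$
\prod_kN_k(N_k+1)\cdots(N_k+r_k-1).
$$
Since $\hat\beta'$ is a symmetric function of the points, all tuples have this property with the same probability. Hence $\mathbb P(\hat\beta'\text{ fits})$ is the quotient in (2). By (13), the bounded vectors $p(\hat\beta)$ and $\mathbf D$ have the same moments, and therefore the same law. ∎

*Proof of Corollary 4.2.* By (3) and Lemma 3.1, $\hat\beta+\mathbb R\mathbf 1=\mathcal S(p(\hat\beta))$. The first claim thus follows from Theorem 4.1.

Write $D_k=G_k/\sum_jG_j$ with independent gamma variables of shapes $N_k$. For a gamma variable $G$ of shape $m$ and $0<t\le1$, Chernoff's bound gives
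$$
\mathbb P(|G/m-1|>t)\le2e^{-mt^2/4}.
$$
Apply this with $t=\varepsilon/3$ to each $G_k$ and to their sum. This gives (9).

Finally, with $q=\mathbf n/N$,
$$
\mathbb E\,\mathrm{TV}(\mathbf D,q)\le\frac12\sum_k\sqrt{\frac{q_k(1-q_k)}{N+1}}\le\frac12\sqrt{\frac{K-1}{N+1}},
$$
and (10) follows from Lemma 3.2(i). ∎

*Proof of Theorem 4.3.* (i) Let $a\in(0,\infty)^N$ be the random vector in which $e^{\lambda s_k}$ is repeated $N_k$ times, for each $k$. Then
$$
e^{\lambda V(\mathbf n)}=\max_\sigma\prod_ia^{(i)}_{\sigma(i)}.
$$
Let $Z\subset\mathbb R^N$ be the convex body with support function
$$
h(y)=\mathbb E\max(0,y_1a_1,\dots,y_Na_N).
$$
We claim that
$$
\mathbb E\max_\sigma\prod_ia^{(i)}_{\sigma(i)}=N!\operatorname{vol}Z.
\tag{14}
$$

If a nonnegative vector $a$ takes finitely many values $b^{(t)}$ with probabilities $w_t$, then $Z=\sum_tw_t\Sigma(b^{(t)})$. In this case (14) follows from (8) and Lemma 3.5. In general, approximate $a$ from below by an increasing sequence of such vectors. The left side of (14) converges by monotone convergence. The support functions converge as well, and hence so do the bodies and their volumes.

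The body $Z$ lies in the nonnegative orthant. Since $h(y)=h(y_+)$, a point $x\ge0$ belongs to $Z$ exactly when $\langle y,x\rangle\le h(y)$ for all positive $y$. For a probability vector $u\in\mathbb R^N$ and $t\ge0$, it follows that $tu\in Z$ exactly when
$$
t\le r(u):=\inf_{y>0}\frac{h(y)}{\langle y,u\rangle}.
$$
Integration along rays gives $N!\operatorname{vol}Z=\mathbb E\,r(U)^N$, with $U$ uniform on the probability simplex of $\mathbb R^N$.

Within each block of repeated coordinates, raise the entries of $y$ to their maximum. This leaves $h(y)$ unchanged and does not decrease $\langle y,u\rangle$. We may therefore take $y$ equal to $e^{\lambda\beta_k}$ on block $k$. Thus $r(U)$ is $R_\lambda$ evaluated at the block sums of $U$, and these sums have law $\mathrm{Dir}(\mathbf n)$.

(ii) Suppose first that $\|s\|_\infty\le B$. The expressions minimized in $R_\lambda$ and in $W$ are invariant under adding a constant to $\beta$, so we may take $\max_k\beta_k=0$. Raising a coordinate from below $-2B$ to $-2B$ does not change $\max_k(s_k+\beta_k)$, and so increases neither expression. Both infima may thus be restricted to $[-2B,0]^K$. Expanding on this cube gives
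$$
\log R_\lambda(q)=\lambda W(q)+O(\lambda^2)\qquad(\lambda\downarrow0),
$$
uniformly in $q$. Comparing the terms of order $\lambda$ in (i) proves (ii) for bounded scores.

If $s$ is replaced by $s'$, each side of (ii) changes by at most $N\,\mathbb E\|s-s'\|_\infty$. The general case follows by truncation. ∎

*Proof of Theorem 4.4.* Replace $P$ by $S^\pi$, which changes neither the $\hat S_i$ nor the $S^q$, and use the scores (5). By (7) and Theorem 4.3(ii),
$$
\mathbb E\,V(\mathbf n)=-N\,\mathbb E\,\mathcal L(\mathbf D).
$$

Write $\hat S_{ik}=P_k(X_i)e^{\beta^*_k}/z_i$, where $\beta^*$ is a fixed point for the sample. Since $\sum_i\hat S_{ik}=N_k$, we have $N\hat{\mathcal L}=\langle\mathbf n,\beta^*\rangle-\sum_i\log z_i$. Consequently
$$
V(\mathbf n)=-N\hat{\mathcal L}+V',\qquad V'=\max_y\sum_i\big(\log\hat S_{iy_i}+g^{(i)}_{y_i}\big),
$$
where $y$ ranges over labellings with counts $\mathbf n$. It remains to bound the mean of $V'$ given the inputs.

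Dropping the constraint on the counts and using the Gumbel-max identity gives $\mathbb E_gV'\le0$.

For the lower bound we use an argument of Hazan and Jaakkola [11]. Put $\theta(y)=\sum_i\log\hat S_{iy_i}$ if $y$ has counts $\mathbf n$, and $\theta(y)=-\infty$ otherwise. Applying the Gumbel-max identity $N$ times,
$$
\log\sum_ye^{\theta(y)}
=\mathbb E_{g^{(1)}}\max_{y_1}\cdots\,\mathbb E_{g^{(N)}}\max_{y_N}\Big[\theta(y)+\sum_ig^{(i)}_{y_i}\Big]\le\mathbb E_gV'.
$$

Repeating the column $(\hat S_{ik}/N_k)_i$ exactly $N_k$ times, for each $k$, produces a doubly stochastic matrix. By the theorem of Egorychev and Falikman [6], its permanent is at least $N!/N^N$. Equivalently,
$$
\sum_ye^{\theta(y)}\ge\frac{N!}{N^N}\prod_k\frac{N_k^{N_k}}{N_k!}.
$$
The right side is the largest of the $\binom{N+K-1}{K-1}$ probabilities of a multinomial law with mean $\mathbf n$. It is therefore at least the inverse of that number, which proves (11).

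For (12), note that $0\le\mathcal L\le\mathbb E\max_k|\log P_k(X)|$. The remainder in Lemma 3.2(ii) is thus $O(|q-\pi|^3)$ for all positive $q$. We conclude with
$$
\mathbb E\langle\mathbf D-\pi,\phi_j\rangle^2=\frac1{N+1}\quad(j\ge2),\qquad \mathbb E|\mathbf D-\pi|^3=O(N^{-3/2}).\qquad∎
$$

## 5. Applications

### 5.1. Application to multivariate ranks and to prices

Let $\rho$ be a law on $\mathbb R^d$ that gives no mass to hyperplanes, and fix distinct reference points $u_1,\dots,u_N$. For $X\sim\rho$, the scores $s_k=\langle X,u_k\rangle$ are tie-free. Take $K=N$ and $\mathbf n=\mathbf 1$.

By Theorem 4.1, $N-1$ observations divide $\mathbb R^d$ into $N$ convex polyhedra whose $\rho$-masses are uniformly distributed on the simplex. For $d=1$ these are the gaps between the order statistics. In every dimension, cell $k$ consists of the positions at which a new observation would receive the transport rank $u_k$, because
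$$
V(\mathbf n)=\max_k\big(s^{(N)}_k+\hat\beta_k\big).
$$
The union of any $m$ prescribed cells, such as those of the innermost reference points, is therefore a tolerance region with coverage exactly $\mathrm{Beta}(m,N-m)$.

Similarly, let $s_k$ be the value of good $k$ to a buyer who takes exactly one good, and suppose that these values are tie-free. At the prices $-\hat\beta_k$, the population demand is $\mathrm{Dir}(\mathbf n)$, so (9) holds. Supplies logarithmic in the number of goods thus suffice for these prices to clear the market approximately. The bounds of [12] cover all prices and more general buyers, but require supplies that grow at least linearly in that number.

### 5.2. Application to empirical optimal transport

Let $\rho,\nu$ be probability measures on Polish spaces, and let $T$ be the optimal transport cost for a Borel function $c\in L^1(\rho\otimes\nu)$. For independent empirical measures $\rho_N$ and $\nu_N=\frac1N\sum_k\delta_{Y_k}$, put
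$$
a_N=\mathbb E\,T(\rho_N,\nu),\qquad b_N=\mathbb E\,T(\rho,\nu_N),\qquad t_N=\mathbb E\,T(\rho_N,\nu_N).
$$

**Corollary 5.1.** *For every $N$,*
$$
\max(a_N,b_N)\ \le\ t_N\ \le\ \min\Big(\frac1N\sum_{j=1}^Na_j,\ \frac1N\sum_{j=1}^Nb_j\Big).
$$

*Proof.* The case $N=1$ is trivial. Otherwise, conditioning on the $Y_k$ and applying (1) gives
$$
t_N=\mathbb E\,T\Big(\rho,\sum_kD_k\delta_{Y_k}\Big),
$$
with $\mathbf D\sim\mathrm{Dir}(\mathbf 1)$ independent of the $Y_k$. The cost is convex in the weights, so $t_N\ge b_N$.

Order the weights as $D_{(1)}>\dots>D_{(N)}$, put $D_{(N+1)}=0$, and set
$$
\omega_j=j\,(D_{(j)}-D_{(j+1)}).
\tag{15}
$$
This is a linear bijection from the ordered part of the simplex onto the whole simplex. Hence $\omega$ is again uniform, and $\mathbb E\,\omega_j=1/N$.

We have $\sum_kD_k\delta_{Y_k}=\sum_j\omega_j\nu^{(j)}$, where $\nu^{(j)}$ is the empirical measure of the $j$ points with the largest weights. Given $\mathbf D$, this measure has the law of $\nu_j$. Convexity now yields $t_N\le\frac1N\sum_jb_j$. Exchanging the roles of $\rho$ and $\nu$ completes the proof. ∎

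Suppose that $T(\rho,\nu)$ is finite and $0<\alpha<1$. If one of the three sequences exceeds $T(\rho,\nu)$ by at most $CN^{-\alpha}$ for all $N$, then all three exceed it by at most $CN^{-\alpha}/(1-\alpha)$.

Hundrieser, Staudt and Munk [13] showed, under metric entropy conditions, that empirical transport adapts to the simpler of the two measures. For the bias, Corollary 5.1 gives such a principle for each individual pair of measures, assuming only integrability.

### 5.3. Application to random assignment

Let $(\xi_{ik})$ be an $N\times N$ matrix of independent standard exponentials.

**The minimum sum.** As a check on Theorem 4.3, we recover Parisi's formula [14, 16]. Take $s_k=-\xi_k$ and $\beta_k=-\tau_k$, with $\tau_1<\dots<\tau_N$. The survival function of $\min_k(\xi_k+\tau_k)$ is
$$
G(t)=\exp\Big(-\sum_k(t-\tau_k)_+\Big).
$$
Class $k$ attains the minimum at $t>\tau_k$ with density $G(t)$, so $p_k=\int_{\tau_k}^\infty G$.

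Put $G_j=G(\tau_j)$ and $G_{N+1}=p_{N+1}=0$. Since $G'=-jG$ between $\tau_j$ and $\tau_{j+1}$, where $\tau_{N+1}=\infty$, we have
$$
j(p_j-p_{j+1})=G_j-G_{j+1}.
$$
The bias $\beta$ attains the infimum defining $W(p)$. Thus $-W(p)$ is the mean cost of the chosen class:
$$
-W(p)=\int G(t)\log\frac1{G(t)}\,dt=\sum_{j=1}^N\frac1j\int_{G_{j+1}}^{G_j}\log\frac1u\,du .
$$

Every strictly decreasing positive $p\in\Delta$ arises in this way, and $W$ is symmetric. When $p$ is the ordered vector $\mathbf D$, (15) shows that $G_2,\dots,G_N$ are the order statistics of $N-1$ uniform variables. The index $j$ of the interval that contains $u$ then has law $1+\mathrm{Bin}(N-1,1-u)$, and
$$
\mathbb E\,\frac Nj=\frac{1-u^N}{1-u}.
$$
Therefore
$$
\mathbb E\min_\sigma\sum_i\xi_{i\sigma(i)}=\int_0^1\frac{1-u^N}{1-u}\log\frac1u\,du=\sum_{j=1}^N\frac1{j^2}.
$$

**The minimum product.** For an uninformative classifier the scores (5) are pure Gumbel noise, and the whole law of the optimal value becomes explicit.

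**Corollary 5.2.** *Let $M_N=\min_\sigma\prod_i\xi_{i\sigma(i)}$. For $\operatorname{Re}z>-1$,*
$$
\mathbb E\,M_N^{\,z}=\frac{N!\,\Gamma(1+z)^N\,\Gamma(2+z)^N}{\Gamma(N+1+Nz)}.
$$
*In particular $\mathbb E\,M_N=1/(1\cdot3\cdots(2N-1))$, and $\log M_N$ is asymptotically normal with variance $(\pi^2/3-2)N+O(1)$.*

*Proof.* Take $s_k=-\log\xi_k$ and $0<\lambda<1$. For positive $y$,
$$
h(y)=\mathbb E\max_ky_k\xi_k^{-\lambda}=\Gamma(1-\lambda)\,\|y\|_{1/\lambda}.
$$
So $Z$ is the nonnegative part of the ball of radius $\Gamma(1-\lambda)$ for the dual exponent $1/(1-\lambda)$. For radius one, this set has volume $\Gamma(2-\lambda)^N/\Gamma(N+1-N\lambda)$. Formula (14) gives the claim for $z=-\lambda$, and both sides are analytic for $\operatorname{Re}z>-1$.

Let $\psi=\Gamma'/\Gamma$. For $m\ge2$, the $m$-th cumulant of $\log M_N$ is
$$
N\psi^{(m-1)}(1)+N\psi^{(m-1)}(2)-N^m\psi^{(m-1)}(N+1)=O_m(N).
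$$
For $m=2$ this is the stated variance. The standardized cumulants of higher order thus tend to zero, which proves asymptotic normality. ∎

## 6. Conclusions

In an assignment problem with independent, identically distributed rows, sampling the inputs is equivalent to perturbing the class shares by a Dirichlet law. Theorem 4.1 proves this in distribution for the balanced bias. Theorem 4.3 proves it in expectation for the optimal value, and also gives the Laplace transform of that value.

For prior adaptation, the effect of wrong priors and the effect of a finite sample are therefore both described by the map $q\mapsto\mathcal S(q)$. Globally, the calibrated posteriors change by at most $K-1$ times the change in the priors. Locally, the loss is governed by the relaxation times of the SUCPA-map. This gives a precise form to the link between sensitivity and convergence suggested in [10].

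Two questions remain. The exact law concerns the randomized zero-temperature variant, and for the original algorithm we do not know whether the gap in (11) can be reduced to $(K-1)/(2N)$. It would also be useful to know what replaces the Dirichlet law when each input receives several labels.

## References

[1] Aldous D. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 18:381–418, 2001.

[2] Bansil M., Kitagawa J. Quantitative stability in the geometry of semi-discrete optimal transport. *International Mathematics Research Notices*, 2022.

[3] del Barrio E., González-Sanz A., Loubes J.-M. Central limit theorems for semi-discrete Wasserstein distances. *Bernoulli*, 30, 2024.

[4] Campi M. C., Garatti S. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19:1211–1230, 2008.

[5] Dempster A. P. New methods for reasoning towards posterior distributions based on sample data. *Annals of Mathematical Statistics*, 37:355–374, 1966.

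[6] Egorychev G. P. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42:299–305, 1981. Independently: Falikman D. I., *Matematicheskie Zametki*, 29:931–938, 1981.

[7] Estienne L., Ferrer L., Vera M., Piantanida P. Unsupervised calibration through prior adaptation for text classification using large language models. arXiv:2307.06713, 2023.

[8] Franklin J., Lorenz J. On the scaling of multidimensional matrices. *Linear Algebra and its Applications*, 114/115:717–735, 1989.

[9] Hallin M., del Barrio E., Cuesta-Albertos J., Matrán C. Distribution and quantile functions, ranks and signs in dimension d: a measure transportation approach. *Annals of Statistics*, 49:1139–1165, 2021.

[10] Hansen R., Vera M., Estienne L., Ferrer L., Piantanida P. On the stability of a non-hyperbolic nonlinear map with non-bounded set of non-isolated fixed points with applications to machine learning. arXiv:2401.03051, 2024.

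[11] Hazan T., Jaakkola T. On the partition function and random maximum a-posteriori perturbations. *Proceedings of ICML*, 2012.

[12] Hsu J., Morgenstern J., Rogers R., Roth A., Vohra R. Do prices coordinate markets? *Proceedings of STOC*, 2016.

[13] Hundrieser S., Staudt T., Munk A. Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60, 2024.

[14] Linusson S., Wästlund J. A proof of Parisi's conjecture on the random assignment problem. *Probability Theory and Related Fields*, 128:419–440, 2004.

[15] Mordant G. A central limit theorem for the random assignment problem. Preprint, 2026 (cited from memory; not used in the proofs).

[16] Nair C., Prabhakar B., Sharma M. Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures. *Random Structures & Algorithms*, 27:413–444, 2005.

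[17] Ndiaye E. Beyond uncertainty sets: leveraging optimal transport to extend conformal predictive distributions to multivariate settings. Preprint, 2025 (cited from memory; not used in the proofs).

[18] Pooladian A.-A., Divol V., Niles-Weed J. Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. *Proceedings of ICML*, 2023.

[19] Postnikov A. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009:1026–1106.

[20] Richter-Gebert J., Sturmfels B., Theobald T. First steps in tropical geometry. *Contemporary Mathematics*, 377:289–317, 2005.

[21] Schneider R. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

[22] Sinkhorn R. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 74:402–405, 1967.

[23] Tukey J. W. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Annals of Mathematical Statistics*, 18:529–539, 1947.

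[24] Vitale R. A. Expected absolute random determinants and zonoids. *Annals of Applied Probability*, 1:293–300, 1991.

[25] Wilks S. S. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12:91–96, 1941.
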